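\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\myparatight}[1]{\smallskip\noindent{\bf {#1}:}~}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\bK}{\mathbf{K}}
\DeclareMathOperator{\Gap}{Gap}
\DeclareMathOperator{\cor}{cor}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Inf}{Inf}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{The Optimal Certified Accuracy of Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ensemble federated learning can certify that the label of a test input survives every attack by a bounded number of malicious clients. How much accuracy must such a certificate cost? We answer this question, up to logarithmic factors, for binary classification with any class of VC dimension $d$. Suppose that each client holds $s$ examples, that the clients have heterogeneity $\zeta$, and that a fraction $\eta\le0.49$ of them is malicious. The optimal gap between the best accuracy in the class and the certified accuracy is $\widetilde\Theta(\min\{1,\sqrt{\eta D}\})$, where $D=\min\{d,\ d/s+\sqrt{d/s}+\zeta\}$. The bound known from centralized learning has $D=d$, whatever the size of the local datasets. Our upper bound holds against an attacker who sees the data, the test example and the random seed. Our lower bound holds for every defense and loses only a constant factor. We also prove that voting over disjoint groups, as in FLCert-D, cannot reach the optimum with any base algorithm: its gap can be forced to be a cube root of $\eta$ where the optimum is a square root. The results are statistical, and the optimal defense is not computationally efficient.
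\end{abstract}

\section{Introduction}

In federated learning (FL), a server learns from data held by many clients, some of which may be controlled by an attacker. Cao, Zhang, Jia and Gong~\cite{flcert}, extending~\cite{aaai}, proposed FLCert to protect individual predictions in this setting. FLCert trains one model on each of several groups of clients and lets the models vote. A large vote margin proves that no $m$ clients can change the outcome. Its figure of merit is the \emph{certified accuracy} CA@$m$, the probability that a test input is classified correctly under every attack by $m$ clients.

The analysis in~\cite{flcert} finds what can be certified from given vote frequencies. It leaves open how high the certified accuracy can be, and its authors name the use of knowledge about the learning task or the base algorithm as future work. Without such a theory, one cannot tell whether the accuracy lost in their experiments is a price of security or a price of voting.

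The centralized version of the question is understood. If an $\eta$ fraction of the \emph{examples} can be replaced, the optimal loss of accuracy for a class of VC dimension $d$ is $\widetilde\Theta(\sqrt{\eta d})$~\cite{ckmw}. Applied to FL, this bound is vacuous once $\eta\ge1/d$, even if every client holds enough data to learn alone. It does not use the fact that the attacker must spend its budget on whole clients. One would expect large local datasets to help the defender, and non-IID data to help the attacker.

\myparatight{Our work} We determine both effects. Let $n$ clients hold $s$ examples each, let $m\ge1$ of them be malicious, and put $\eta=m/n$. We measure heterogeneity by a number $\zeta$, which is $0$ for IID clients and at most $K$ for clients that mix $K$ equally common data sources. The optimal gap between the best accuracy in the class and CA@$m$ is, up to logarithmic factors,
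\begin{equation}\label{eq:rate}
\min\big\{1,\sqrt{\eta D}\big\},\qquad
D=\min\Big\{d,\ \frac ds+\sqrt{\frac ds}+\zeta\Big\}.
\end{equation}
Thus a system that can give up accuracy $\varepsilon$ can certify against a fraction of about $\varepsilon^2/D$ of its clients, and no more.

\myparatight{Theory} Formula~\eqref{eq:rate} has three regimes. For nearly IID clients with $s\le d$, the gap is $\sqrt{dm/(ns)}$, which is the error of learning from $n/m$ clients with no attacker. For $s>d$, local data help more slowly, and the gap is $\sqrt\eta\,(d/s)^{1/4}$. When heterogeneity dominates, the gap is $\sqrt{\eta\min\{\zeta,d\}}$, so the diversity of the clients takes the place of the dimension of the model. In particular, for $s=d$ and bounded $\zeta$ the tolerable fraction is about $\varepsilon^2$. The centralized bound gives $\varepsilon^2/d$. We show that FLCert-D, the variant of FLCert with disjoint groups, can be limited to about $\varepsilon^3$ for all base algorithms.

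\myparatight{Algorithm} The attacker chooses its clients after seeing the test input, so we must control the influence of the \emph{most influential} client at a typical input. We build a base learner whose Jacobian with respect to the example weights is small in three norms at once. We feed it a Poisson sample in which, given the pooled data, the owners of the examples are independent. The three norms then produce the three terms in $D$. Finally, we combine random groups by a rule that tolerates a few malicious clients inside each group.

\smallskip
We prove three results.
\begin{itemize}
\item A defense attains~\eqref{eq:rate} up to a power of $\ln(s/\eta)$ (Theorem~\ref{thm:upper}).
\item No defense beats~\eqref{eq:rate} by more than a constant factor, for any class of VC dimension $d$ (Theorem~\ref{thm:lower}).
\item The vote-margin certificate for disjoint groups is polynomially suboptimal (Theorem~\ref{thm:vote}).
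\end{itemize}
The proofs follow the references.

\section{Related Work}

\subsection{Learning from Untrusted Clients}
Byzantine-robust optimization~\cite{yin}, learning from untrusted batches~\cite{qv} and adversarial multi-source learning~\cite{kfal} all obtain errors that decrease with the local sample size. For example, Konstantinov et al.~\cite{kfal} obtain excess error $\widetilde O(\sqrt{d/(ns)}+\eta\sqrt{d/s})$ for IID sources of which a fixed set is corrupted. In these models the attack is chosen before the test input is drawn. They give no bound on certified accuracy, which allows a different attack for each input.

\subsection{Targeted Poisoning in Centralized Learning}
Gao et al.~\cite{gao} studied learning when the attacker knows the test input. Hanneke et al.~\cite{hkmmm} found the rate $\Theta(\eta d)$ for noiseless labels, and showed that deterministic learners cannot guarantee a vanishing gap for noisy labels. Chornomaz et al.~\cite{ckmw} obtained $\widetilde\Theta(\sqrt{\eta d})$ with a public random seed, using a learner close to the stable learner of Dagan and Feldman~\cite{df}. This is the closest earlier result. It corresponds to $s=1$ in~\eqref{eq:rate}, and we use their learner when $D$ is comparable to $d$. We know of no earlier characterization in terms of $s$ or of heterogeneity.

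\subsection{Certified Defenses}
FLCert is the client-level counterpart of bagging~\cite{jia} and partition aggregation~\cite{dpa}. CRFL~\cite{crfl} certifies against backdoors of bounded magnitude. CARVY-FL~\cite{carvy} raises the measured certified accuracy of voting on non-IID data by choosing diverse groups. Recent work also sharpens the certificates of given centralized learners~\cite{mohg,rose}. These works do not determine the best achievable certified accuracy.

\subsection{Techniques That We Borrow}
Rounding a stable score at a shared random threshold appears in~\cite{ckmw,hiy}. Hessians of Gaussian-smoothed maxima are a tool of online learning~\cite{alst}, and quadratic regularization is a classical source of stability~\cite{be}. Deriving robustness from stability under deletions is the idea behind resilience~\cite{scv} and privacy wrappers~\cite{lrss}. Our lower bounds use independent biased coins, as in~\cite{ckmw}, and one of them uses a score and potential argument similar to that of~\cite{zhang}. The main new ingredients are the base learner (Lemma~\ref{lem:base}) and the passage from examples to clients (Lemma~\ref{lem:client}).

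\section{Proposed Defense}

\subsection{Setting}
Let $\cH\subseteq\{\pm1\}^{\mathcal X}$ have VC dimension $d\ge1$. We take $\mathcal X$ countable to avoid questions of measurability. Client $c\in[n]$ holds $s$ independent examples $z=(x,y)$ from a distribution $P_c$, independently of the other clients. The test example is drawn independently from $P=\frac1n\sum_cP_c$.

\myparatight{Heterogeneity} Let $p_c(z)=P_c(z)/P(z)$ on the support of $P$. The clients have \emph{heterogeneity at most $\zeta$} if there are vectors $a_c$ and $\psi(z)$ in a Euclidean space of any dimension with
\begin{equation}\label{eq:het}
p_c(z)=1+\langle a_c,\psi(z)\rangle,\qquad \|a_c\|\le1,\qquad \E_P\|\psi(z)\|^2\le\zeta^2 .
\end{equation}
The defense knows $\zeta$, but not $a_c$ or $\psi$. IID clients have $\zeta=0$. If $P_c=\sum_{j\le K}a_{cj}Q_j$ are arbitrary mixtures and $P=\frac1K\sum_jQ_j$, then $\psi=(Q_j/P-1)_j$ gives $\zeta\le K$. In particular, $\zeta\le n$ always. The experiments in~\cite{flcert} distribute $L$ classes with a degree of non-IID $q\ge1/L$. For equally frequent classes, taking $a_c$ and $\psi$ along the vertices of a regular simplex gives $\zeta\le qL-1$. This is $0$ for their MNIST-0.1 partition and $4$ for MNIST-0.5.

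\myparatight{Attacks} A defense predicts a label from the test input, its interaction with the clients, and an independent random seed. The attacker sees all data, the test example and the seed. It then picks at most $m$ clients and controls them arbitrarily. CA@$m$ is the probability, over the data, the test example and the seed, that the prediction is correct under every such attack. We study
\[
\Gap=\sup_{h\in\cH}\Pr_{P}[h(x)=y]-\text{CA@}m .
\]
We write $\cor_Q(h)=\E_Q[yh(x)]$ and $\cor^*_Q=\sup_{h\in\cH}\cor_Q(h)$.

\subsection{Overview}
The defense computes a deterministic score $V(x)\in[-1,1]$ and predicts $\sign(V(x)-\xi)$. The seed $\xi$ is uniform on $[-1,1]$. All other randomness below is averaged out exactly. The parameters are
\[
D_0=\frac ds+\sqrt{\frac ds}+\zeta,\qquad \alpha=\sqrt{\eta D_0},\qquad
\Lambda=\Big\lceil100\ln\frac s\eta\Big\rceil,\qquad J=\Big\lceil\frac{sD_0}{d}\Big\rceil .
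\]
If $D_0\ge d$ or $s<4\Lambda$, then $d\le4\Lambda D$, and we run the learner of~\cite{df,ckmw} on the pooled data. For the rest of this section, $D=D_0$ and $s\ge4\Lambda$. We also assume $\alpha\le1/2$, since otherwise any defense attains~\eqref{eq:rate} up to a constant.

\subsection{Base Learner}
The input is a finite list, indexed by $I$, of points $x_i$ with weights $\omega_i\in(0,1]$ and reported labels $\tilde y_i\in\{-1,0,1\}$. The value $0$ means that the label is hidden. Let $g_i$ be independent standard Gaussians. For $t=(\theta_i,\sigma_i)_{i\in I}$ define
\[
\Psi(t)=\E\max_{h\in\cH}\sum_{i\in I}(\theta_i+\sigma_ig_i)h(x_i).
\]
This function is convex and positively homogeneous, so it is the support function of a compact convex set $\mathcal V\subseteq(\mathbb R^2)^I$. The learner finds the unique $v=(f_i,q_i)_{i\in I}\in\mathcal V$ that maximizes
\begin{equation}\label{eq:base}
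\sum_{i\in I}\Big[\omega_i(\tilde y_if_i+q_i)-\frac\alpha2\,\omega_i^2(f_i^2+q_i^2)\Big].
\end{equation}
The score of point $i$ is $f_i$. As we will see, $f_i$ is the mean prediction of a randomly perturbed empirical risk minimizer, and $q_i$ is the correlation of that prediction with the noise $g_i$. Changing a weight changes both the signal and the noise at a point, which is why we penalize both coordinates.

\subsection{Score of a Group}\label{sec:group}
Let $w$ be a probability vector on the clients, and let $M>0$ be a parameter fixed below. Give each client a Poisson clock of rate $J$. Its $l$th arrival takes the client's $l$th example, goes to one of $J$ blocks chosen uniformly, and has its label hidden with probability $1/2$. An arrival of client $c$ at time $t$ is \emph{active} if $t<Mw_c$. It then has mark and weight
\[
\tau=\frac{\Lambda t}{Mw_c},\qquad \omega=e^{-\tau}-e^{-\Lambda}.
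\]
Add the test input $x$ to each block, with hidden label and an independent mark uniform on $[0,1]$. Its weight is at least $1/4$. Run the base learner on $x$ and the active arrivals of each block, and let $Y(w,x)$ be the average of the $J$ scores of $x$.

Let $\widetilde Y(w,x)$ be the expectation of $Y(w,x)$ over these random choices, with $Y$ replaced by $0$ whenever a client has more than $s$ active arrivals. For a nonnegative vector $W$ we use $w=W/\|W\|_1$, and we put $\widetilde Y(0,x)=0$.

For a group $G\subseteq[n]$, draw independent weights $W_c$ for $c\in G$ as follows. With probability $1-1/\Lambda$ set $W_c=0$. Otherwise set $W_c=e^{-u}$ with $u$ uniform on $[0,\Lambda]$. Outside $G$ set $W_c=0$. The \emph{score of the group} is
\[
\Phi(G)=\E_W\widetilde Y(W,x)\in[-1,1].
\]
It depends only on $x$ and the clients in $G$. As in FLCert, we let the attacker replace the score of every group that contains a malicious client by any number in $[-1,1]$.

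\subsection{Ensemble Score}
\myparatight{Case 1, $\eta\le\Lambda^{-6}$} Put $k=(1-e^{-\Lambda})/(\eta\Lambda^2)$ and $M=ks/(8J)$. Let $G$ contain each client independently with probability $1/m$, and define
\begin{equation}\label{eq:decode}
V=\E_G\Big[\min_{T\subseteq G,\,|T|\le\Lambda}\ \max_{T'\subseteq G,\,|T'|\le\Lambda}\Phi\big(G\setminus(T\cup T')\big)\Big].
\end{equation}

\myparatight{Case 2, $\eta>\Lambda^{-6}$} Put $M=s/(4J)$. Let $V$ be the lower median of the $n$ single-client scores $\widetilde Y(e_c,x)$, where $e_c$ is the $c$th unit vector.

\section{Security Analysis}

\subsection{Certifying a Prediction}
Consider Case 1, and define from the unattacked scores
\[
\osc(G)=\max_{R\subseteq G,\,|R|\le2\Lambda}|\Phi(G\setminus R)-\Phi(G)| .
\]
Suppose that $G$ contains at most $\Lambda$ malicious clients. Choosing them as $T$ shows that the attacked min-max in~\eqref{eq:decode} is at most $\Phi(G)+\osc(G)$. Choosing them as $T'$ shows that it is at least $\Phi(G)-\osc(G)$. For any fixed set of $m$ clients, $G$ contains more than $\Lambda$ of them with probability at most $1/(\Lambda+1)!\le e^{-\Lambda}$. Hence every attack yields a score $V'$ with
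\begin{equation}\label{eq:cert}
|V'-V_0|\le\Delta,\qquad\text{where } V_0=\E_G\Phi(G),\quad \Delta=\E_G\osc(G)+2e^{-\Lambda}.
\end{equation}
The prediction is therefore certified when $|V_0-\xi|>\Delta$. This certificate is valid for every dataset, whether or not~\eqref{eq:het} holds. In Case 2, one checks that the order statistics $m$ places above and below the median lie on the same side of $\xi$.

More generally, let $V_0\in[-1,1]$ and $\Delta\ge0$ be any random variables that do not involve $\xi$ and satisfy $|V'-V_0|\le\Delta$ for all attacks. The prediction is correct under all attacks when $y\xi<yV_0-\Delta$. Averaging over $\xi$ gives
\begin{equation}\label{eq:gap}
2\Gap\le\cor^*_P-\E[yV_0]+\E\Delta .
\end{equation}

\subsection{Optimal Certified Accuracy}
Below, $C$ and $c_0$ denote positive universal constants, $\eta=m/n$, and $D$ is as in~\eqref{eq:rate}.

\begin{theorem}\label{thm:upper}
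Let $\cH$ have VC dimension at most $d$, and let $s\ge1$, $\zeta\ge0$ and $1\le m\le0.49n$. For all client distributions of heterogeneity at most $\zeta$, the defense above satisfies
\[
\Gap\le C\ln^{C}(2s/\eta)\,\sqrt{\eta D}.
\]
\end{theorem}

The usual estimation error $\sqrt{d/(ns)}$ is included, because $\eta\ge1/n$. The next theorem shows that every term is needed, for every class.

\begin{theorem}\label{thm:lower}
Let $\cH$ have VC dimension $d\ge1$, and let $s\ge1$, $\zeta\ge0$ and $1\le m\le n/2$. For every defense there are client distributions of heterogeneity at most $\zeta$ with
\[
\Gap\ge c_0\min\big\{1,\sqrt{\eta D}\big\}.
\]
This holds even if malicious clients only replace their data and then follow the protocol.
\end{theorem}

\subsection{Comparison with Voting}
Could a better base algorithm make voting optimal? A \emph{disjoint voting scheme} partitions the clients into groups, independently of the data. Each group casts a vote $\pm1$ that is an arbitrary function of its data, the test input and a shared seed. The partition may depend on the seed. Empty groups are allowed, so the scheme can also use a random voting threshold. Let $\Sigma$ be the sum of the votes. The certificate of FLCert-D~\cite[Theorem 4]{flcert} reaches level $m$ only if $|\Sigma|\ge2m$, so the accuracy that it certifies is at most $\Pr[y\Sigma\ge2m]$.

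\begin{theorem}\label{thm:vote}
Let $s\ge1$, $2\le m\le n/2$, $b=\lceil2\log_2(100/\eta)\rceil$ and $d\ge b+1$. There is a class $\cH$ of VC dimension at most $d$ such that every disjoint voting scheme satisfies, for some IID clients,
\[
\sup_{h\in\cH}\Pr[h(x)=y]-\Pr[y\Sigma\ge2m]\ \ge\ c_0\min\Big\{1,\Big(\frac{\eta d}{sb}\Big)^{1/3}\Big\}.
\]
\end{theorem}

For $s=d=b+1$, voting loses $\widetilde\Omega(\eta^{1/3})$, while the defense of Theorem~\ref{thm:upper} loses $\widetilde O(\eta^{1/2})$ on the same class.

\section{Communication and Computation Cost}
The defense is meant to show what is statistically possible. It solves~\eqref{eq:base} again for each test input, it uses the examples of a group jointly, and it evaluates exact averages over exponentially many groups. A direct implementation would have the clients upload their data. The lower bounds allow unlimited communication and computation, so they also apply to protocols that keep the data local.

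\section{Conclusion, Limitations, and Future Work}
We have determined how the optimal certified accuracy of FL depends on the fraction of malicious clients, the VC dimension, the local sample size and the heterogeneity. Voting over disjoint groups does not attain it.

The upper bound carries logarithmic factors, which we have not optimized, and we report no experiments. The results concern binary labels and worst-case label noise, and accuracy is averaged over the seed. Condition~\eqref{eq:het} implies $\chi^2(P_c\|P)\le\zeta^2$ for every client, but the converse fails, and we do not determine the rate under that weaker condition. The main question left is whether an efficient protocol can attain~\eqref{eq:rate}.

\section*{Proof of Theorem~\ref{thm:upper}}

We write $X\lesssim X'$ for $X\le C\Lambda^CX'$. We use three standard facts. The first follows from chaining and the VC entropy bound, the second is Bernstein's maximal inequality~\cite{blm}, and the third is the Mecke formula~\cite{lp}.
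\begin{itemize}
\item[(F1)] For $N$ fixed points and $\omega_i\in[0,1]$, we have $\E\max_h\sum_i\omega_ig_ih(x_i)\le C\sqrt{dN}$. For $N$ independent pairs $(x_i,r_i)$ with $|r_i|\le1$, we have $\E\sup_h|\sum_i(r_ih(x_i)-\E r_ih(x_i))|\le C\sqrt{dN}$.
\item[(F2)] Suppose that each of $X_1,\dots,X_L$ has variance at most $v$ and is a sum of independent centered terms bounded by $b$. Then $\E\max_l|X_l|\le C(\sqrt{v\ln 2L}+b\ln2L)$.
\item[(F3)] For a Poisson process $Z$ with finite intensity measure $\mu$ and a nonnegative or bounded function $F$, we have $\E\sum_{u\in Z}F(u,Z\setminus\{u\})=\int\E F(u,Z)\,\mu(du)$.
\end{itemize}
Note that $\Lambda\ge70$ and $\alpha^2\ge\eta/s$. In Cases 1 and 2 the parameters satisfy
\begin{equation}\label{eq:params}
M\le\frac s\eta,\qquad \frac s\eta\,e^{-\Lambda}\le\alpha^4,\qquad \frac dM\lesssim\alpha^2,\qquad \frac1J\le D_0 .
\end{equation}
The last two use $J\le2sD_0/d$ and $d/s\le D_0^2$, respectively.

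\subsection*{Step 1: The influence of one example}

\begin{lemma}\label{lem:base}
The solution of~\eqref{eq:base} is a smooth function of the positive weights. The matrix $B_{ji}=\omega_j\,\partial f_j/\partial\omega_i$ satisfies:
\begin{itemize}
\item[(a)] $\sum_jB_{ji}^2\le24^2$ for every $i$;
\item[(b)] $|B_{ji}|\le C(\sqrt{\ln(1/\alpha)}\,q_j+\alpha)$ for $i\ne j$, where $q_j\ge0$ and $\sum_j\omega_jq_j\le C\sqrt{d|I|}$;
\item[(c)] the matrix $(B_{ji}\omega_i)_{j,i}$ has operator norm at most $3/\alpha$.
\end{itemize}
Moreover, $f_i=\bar h(x_i)$ for a convex combination $\bar h$ of members of $\cH$, and
\begin{equation}\label{eq:fit}
\sum_i\omega_i\tilde y_i\big(h(x_i)-f_i\big)\le C\sqrt{d|I|}+\alpha|I|\qquad\text{for all }h\in\cH .
\end{equation}
When some weights tend to $0$, the other scores tend to their values with those points deleted.
\end{lemma}

\begin{proof}
Write $v_i=(f_i,q_i)$ and $t_i=(\theta_i,\sigma_i)$. If only $t_i$ is nonzero, then $\Psi(t)\le\|t_i\|$. Hence $\|v_i\|\le1$ on $\mathcal V$. Where all $\sigma_i>0$, the function $\Psi$ is smooth, the maximizing labeling $h^*$ is almost surely unique, and
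\[
\nabla\Psi(t)_i=\big(\E h^*(x_i),\ \E g_ih^*(x_i)\big).
\]
The necessary and sufficient optimality condition for~\eqref{eq:base} is
\begin{equation}\label{eq:kkt}
v=\nabla\Psi(t),\qquad t_i=\omega_i(\tilde y_i,1)-\alpha\omega_i^2v_i .
\end{equation}
Here $\sigma_i\ge\omega_i/2$ because $\alpha\le1/2$. This gives $\bar h$, and (F1) gives the bound on $\sum_j\omega_jq_j$. Comparing $v$ with $(h(x_i),0)_i\in\mathcal V$ gives~\eqref{eq:fit}. The projection of $\mathcal V$ onto a sublist is the set $\mathcal V$ of that sublist. The last claim of the lemma follows from this, compactness and strict concavity.

\emph{The derivative.} Let $\bK=\nabla^2\Psi(t)\succeq0$. Let $\Omega$ multiply the $i$th pair of coordinates by $\omega_i$, and put $\widetilde\bK=\Omega\bK\Omega$. The matrix $\mathrm{Id}+\alpha\bK\Omega^2$ is similar to $\mathrm{Id}+\alpha\widetilde\bK$, so it is invertible. The implicit function theorem applied to~\eqref{eq:kkt} gives smoothness and
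\begin{equation}\label{eq:deriv}
\Omega\frac{\partial v}{\partial\omega_i}=(\mathrm{Id}+\alpha\widetilde\bK)^{-1}\,\Omega\bK b_i .
\end{equation}
Here $b_i$ equals $(\tilde y_i,1)-2\alpha\omega_iv_i$ on the $i$th pair and is zero elsewhere. Its two entries have absolute value at most $2$. The $f_j$ coordinate of~\eqref{eq:deriv} is $B_{ji}$.

\emph{Part (c).} Since $\omega_ib_i=\Omega b_i$, multiplying~\eqref{eq:deriv} by $\omega_i$ gives $(\mathrm{Id}+\alpha\widetilde\bK)^{-1}\widetilde\bK b_i$. The matrix in front has norm at most $1/\alpha$. The vectors $b_i$ are orthogonal and have norm at most $3$.

\emph{Part (a).} Each coordinate of $\nabla\Psi$ is $\E R$ with $R=h^*(x_i)$ or $R=g_ih^*(x_i)$, so $\E R^2=1$. Write it as an integral against the density of the variables $\lambda_j=\theta_j+\sigma_jg_j$, which determine $h^*$. Applying $\sigma_j\partial_{\theta_j}$ and $\sigma_j\partial_{\sigma_j}$ gives $\E[Rg_j]$ and $\E[R(g_j^2-1)]$. When $R=g_ih^*(x_i)$ and $j=i$, there are additional terms $-f_i$ and $-q_i$, respectively. The variables $g_j$ and $(g_j^2-1)/\sqrt2$ are orthonormal. By Bessel's inequality and $\omega_j\le2\sigma_j$, every column of $\Omega\bK$ has norm at most $2(\sqrt2+1)\le6$. Hence $\|\Omega\bK b_i\|\le24$, and (a) follows from~\eqref{eq:deriv}.

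\emph{Part (b).} The rows of $\widetilde\bK$ have norm at most $6$. Substituting $(\mathrm{Id}+\alpha\widetilde\bK)^{-1}=\mathrm{Id}-\alpha\widetilde\bK(\mathrm{Id}+\alpha\widetilde\bK)^{-1}$ into~\eqref{eq:deriv} gives
\[
|B_{ji}|\le4\sigma_j\big(|\partial_{\theta_i}\partial_{\theta_j}\Psi|+|\partial_{\sigma_i}\partial_{\theta_j}\Psi|\big)+144\alpha .
\]
If all hypotheses agree at $x_j$, then these two derivatives and $q_j$ vanish. Otherwise $h^*(x_j)=\sign(g_j+N_j)$, where
\[
\sigma_jN_j=\theta_j+\frac12\max_{h(x_j)=1}\sum_{i\ne j}\lambda_ih(x_i)-\frac12\max_{h(x_j)=-1}\sum_{i\ne j}\lambda_ih(x_i).
\]
The right side is $1$-Lipschitz in each $\lambda_i$. Let $\phi$ be the standard Gaussian density. Integrating out $g_j$ gives $q_j=2\E\phi(N_j)\ge0$ and, for any $T\ge0$,
\[
\sigma_j|\partial_{\theta_i}\partial_{\theta_j}\Psi|\le q_j,\qquad
\sigma_j|\partial_{\sigma_i}\partial_{\theta_j}\Psi|\le2\E\big[|g_i|\phi(N_j)\big]\le Tq_j+e^{-T^2/2}.
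\]
Take $T=\sqrt{2\ln(1/\alpha)}$.
\end{proof}

\subsection*{Step 2: The influence of one client}
For the analysis, extend each client's data to an infinite IID sequence. Then $Y(w,x)$ is always defined. Let $\bar Y(w,x)$ be its expectation given the data and $x$. Let $\partial_cY$ be the derivative of $Y(W/\|W\|_1,x)$ with respect to $\ln W_c$, and put
\[
\Inf(w,x)=\E\Big[\max_{c:\,w_c>0}|\partial_cY(w,x)|\ \Big|\ \text{data},x\Big].
\]
Arrivals enter with weight $0$. By Lemma~\ref{lem:base}, the score of $x$ is $96$-Lipschitz in the weight of each arrival, including at $0$. So $Y$ is locally Lipschitz in $\ln W_c$. When $W_c$ alone varies through positive values, $\bar Y$ therefore changes by at most $\int\Inf\,d\ln W_c$.

Put $P_w=\sum_cw_cP_c$, $p_w=\sum_cw_cp_c$ and
\[
\rho_w^2=\|w\|_\infty^2\,\zeta^2+P(p_w<1/2).
\]
The next lemma uses~\eqref{eq:het}, but does not use that the $P_c$ average to $P$.

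\begin{lemma}\label{lem:client}
Let $w$ have at most $e^\Lambda$ nonzero coordinates. In (c) and (d), expectations are over the data and $(x,y)\sim P_w$.
\begin{itemize}
\item[(a)] If $JM\|w\|_\infty\le s/4$, then $|\widetilde Y(w,x)-\bar Y(w,x)|\le2e^{-\Lambda}$.
\item[(b)] $|\bar Y(w,x)-\bar Y(w',x)|\le CM\|w-w'\|_1$ for every probability vector $w'$.
\item[(c)] $\cor^*_{P_w}-\E[y\bar Y(w,x)]\lesssim\alpha$.
\item[(d)] $\E\Inf(w,x)\lesssim\alpha+\sqrt{(\|w\|_\infty+\rho_w)/J}+\rho_w/\alpha$.
\end{itemize}
\end{lemma}

\begin{proof}
\emph{Parts (a) and (b).} A Poisson variable of mean at most $s/4$ exceeds $s$ with probability at most $e^{-s/2}\le e^{-2\Lambda}$. A union bound gives (a). The weight of each arrival of client $c$ is nondecreasing in $w_c$. The expected sum of these weights in a block is $Mw_c$ times a number in $[0,1]$ that depends only on $\Lambda$. The Lipschitz bound above gives (b).

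\emph{Probes.} The active arrivals of a block form a Poisson process $I$ of expected size $M$. Its examples have law $P_w$, and its marks are uniform on $[0,\Lambda]$, independently of the examples and their owners. Call an arrival a \emph{probe} if its label is hidden and its mark is at most $1$. The expected number of probes is $M_0=M/(2\Lambda)$. By (F3), the expectation of any quantity computed at the added test example equals $1/M_0$ times the expected sum of that quantity over the probes of $I$, with nothing added.

\emph{Part (c).} Let $r_i\in[0,1]$ be a fixed function of the mark of $i$ and of whether its label is hidden. By (F1), conditionally on $|I|$, and by $\E\big||I|-M\big|\le\sqrt M$,
\[
\E\sup_h\Big|\sum_{i\in I}r_iy_ih(x_i)-M\,\E[r]\cor_{P_w}(h)\Big|\le C\sqrt{dM}.
\]
The supremum extends to convex combinations. Taking $r$ to be the indicator of a probe gives
\[
\E[y\bar Y]=\frac1{M_0}\E\sum_{j\text{ probe}}y_j\bar h(x_j)\ge\E\cor_{P_w}(\bar h)-C\Lambda\sqrt{d/M}.
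\]
Now take $r_i=\omega_i|\tilde y_i|$, whose mean is at least $1/(4\Lambda)$. Then~\eqref{eq:fit} gives $\E\cor_{P_w}(\bar h)\ge\cor^*_{P_w}-C\Lambda(\sqrt{d/M}+\alpha)$. Apply~\eqref{eq:params}.

\emph{Part (d).} For an active arrival $i$ with owner $c_i$, let $A_i=\tau_ie^{-\tau_i}\,\partial f_x/\partial\omega_i$, where $f_x$ is the score of $x$ in its block. Since $\partial\ln w_{c'}/\partial\ln W_c=\one[c'=c]-w_c$, we have almost surely
\begin{equation}\label{eq:dc}
\partial_cY=\frac1J\sum_i\big(\one[c_i=c]-w_c\big)A_i ,
\end{equation}
where the sum runs over all blocks. For a single block, any function $r\ge0$ and any vector-valued function $\chi$, we claim that
\begin{equation}\label{eq:three}
\E\max_i|A_i|\lesssim\alpha,\qquad
\E\sum_ir(z_i)A_i^2\lesssim\E_{P_w}r,\qquad
\E\Big\|\sum_i\chi(z_i)A_i\Big\|^2\lesssim\frac{\E_{P_w}\|\chi\|^2}{\alpha^2}.
\end{equation}
Indeed, at a probe $j$ the quantity $A_i$ becomes $\tau_ie^{-\tau_i}B_{ji}/\omega_j$ for $i\ne j$, and $\omega_j\ge1/4$. By Lemma~\ref{lem:base}(b), the first expectation is at most $C(\sqrt{\Lambda dM}/M_0+\alpha)\lesssim\alpha$. By Lemma~\ref{lem:base}(a), the second is at most $C(M/M_0)\E_{P_w}r$.

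For the third, write $e^{-\tau_i}=\omega_i+e^{-\Lambda}$. By Lemma~\ref{lem:base}(a,c), the matrix $(\tau_ie^{-\tau_i}B_{ji}\one[i\ne j])_{j,i}$ has operator norm at most $C\Lambda(1/\alpha+e^{-\Lambda}\sqrt{|I|})$. Apply this to each coordinate of $\chi$. The third expectation is then at most
\[
C\Lambda^2\frac M{M_0}\big(\alpha^{-2}+e^{-2\Lambda}(M+1)\big)\,\E_{P_w}\|\chi\|^2 ,
\]
and~\eqref{eq:params} completes the proof of~\eqref{eq:three}.

Now condition on the test example and on everything in the blocks except the owners. This fixes all $A_i$. By the marking theorem for Poisson processes, the owners are independent, and $c_i=c$ with probability $\pi_c(z_i)=w_cp_c(z_i)/p_w(z_i)$. We split~\eqref{eq:dc} into its conditional mean and its fluctuation.

To bound the mean, put $a_w=\sum_cw_ca_c$, so that $\pi_c-w_c=w_c\langle a_c-a_w,\psi\rangle/p_w$. Define
\[
\beta_c=\Big(\frac{w_c(a_c-a_w)}{2\|w\|_\infty},\ e_c\Big),\qquad
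\chi=\Big(\frac{2\|w\|_\infty\psi}{p_w}\one[p_w\ge\tfrac12],\ (\pi-w)\one[p_w<\tfrac12]\Big).
\]
Then $\pi_c-w_c=\langle\beta_c,\chi\rangle$, $\|\beta_c\|\le\sqrt2$ and $\E_{P_w}\|\chi\|^2\le8\rho_w^2$. For all $c$ at once, the conditional mean is at most $\frac{\sqrt2}J\|\sum_i\chi(z_i)A_i\|$ in absolute value. By~\eqref{eq:three} and the triangle inequality over blocks, this has expectation $\lesssim\rho_w/\alpha$.

To bound the fluctuation, put $r=\max_c\pi_c\le\|w\|_\infty+\sqrt2\|\chi\|$. Then $\E_{P_w}r\le\|w\|_\infty+4\rho_w$. By (F2), the conditional expectation of the largest fluctuation is at most
\[
\frac CJ\Big(\Lambda\sum_ir(z_i)A_i^2\Big)^{1/2}+\frac{C\Lambda}J\max_i|A_i| .
\]
Bound the maximum by the sum of the maxima of the $J$ blocks. By~\eqref{eq:three} and Jensen's inequality, the expectation is $\lesssim\sqrt{(\|w\|_\infty+\rho_w)/J}+\alpha$.
\end{proof}

\subsection*{Step 3: Case 1}
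We apply~\eqref{eq:gap} with $V_0$ and $\Delta$ from~\eqref{eq:cert}. Draw $G$ and then $W$. The $W_c\in[0,1]$ are IID, and $\E\|W\|_1=k\ge\Lambda^4/2$. Also $1/k\lesssim\eta$. Let $z=(x,y)\sim P$.

\emph{Typical weights.} Call $W$ \emph{regular} if $\|W\|_1\ge k/2$ and $W$ has at most $e^\Lambda$ nonzero coordinates. Then $\|w\|_\infty\le2/k$, so all parts of Lemma~\ref{lem:client} apply. Call $(W,z)$ \emph{good} if $W$ is regular and
\[
0.9k\le\|W\|_1\le1.1k,\qquad 1+\|\psi(z)\|\le\frac k{200\Lambda},\qquad\sum_cW_cp_c(z)\ge0.9k .
\]
The expected support size is at most $1/\eta$, so the support condition fails with probability at most $e^{-\Lambda}/\eta$. The condition on $\psi$ fails with probability at most $(400\Lambda\zeta/k)^2$, by Chebyshev's inequality. When it holds, the terms $W_cp_c(z)$ lie in $[0,k/(200\Lambda)]$ and have total mean $k$. Chernoff bounds then show that the other conditions fail with probability at most $3e^{-\Lambda}$. Since $\eta\zeta\le\alpha^2$,
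\begin{equation}\label{eq:good}
\Pr[(W,z)\text{ is not good}]\lesssim\alpha^4 .
\end{equation}
If $(W,z)$ is good and at most $2\Lambda$ coordinates of $W$ are lowered, the new vector is regular and has $p_w(z)\ge1/2$. Indeed, $\|W\|_1$ falls by at most $2\Lambda$, and $\sum_cW_cp_c(z)$ falls by at most $k/100$.

In particular, \eqref{eq:good} gives $\E[\rho_w^2\one[W\text{ regular}]]\lesssim\eta^2\zeta^2+\alpha^4\lesssim\alpha^4$. Define
\[
\Inf^*(W,z)=\Inf(w,x)\,\one[W\text{ regular and }p_w(z)\ge1/2].
\]
We have $P\le2P_w$ on $\{p_w\ge1/2\}$. So Lemma~\ref{lem:client}(d) and~\eqref{eq:params} give
\begin{equation}\label{eq:infstar}
\E\Inf^*(W,z)\lesssim\alpha+\sqrt{(\eta+\alpha^2)/J}+\alpha^2/\alpha\lesssim\alpha .
\end{equation}

\emph{Stability.} Fix the data, $z$, $G$ and $R=\{c_1,\dots,c_l\}\subseteq G$ with $l\le2\Lambda$. Let $W^{(j)}$ be $W$ with coordinates $c_1,\dots,c_j$ set to zero. Then $W^{(l)}$ has the law used to define $\Phi(G\setminus R)$. If $W_{c_j}>0$, pass from $W^{(j-1)}$ to $W^{(j)}$ by lowering that coordinate continuously to $e^{-\Lambda}$ and then setting it to $0$. When $(W,z)$ is good, this changes $\bar Y$ by at most
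\[
\one[W_{c_j}>0]\int_0^\Lambda\Inf^*\big(W^{(j)}+e^{-u}e_{c_j},z\big)\,du+CMe^{-\Lambda},
\]
where the last term comes from Lemma~\ref{lem:client}(b). Given $G$, the indicator has mean $1/\Lambda$ and is independent of $W^{(j)}$. So the first term has expectation
\[
\E\big[\Inf^*(W,z)\ \big|\ G,\ W_{c_1}=\dots=W_{c_{j-1}}=0,\ W_{c_j}>0\big]\le16\Lambda\,\E[\Inf^*(W,z)\mid G].
\]
The inequality holds because the conditioning event has probability at least $(1-1/\Lambda)^{2\Lambda}/\Lambda\ge1/(16\Lambda)$ given $G$. The right side does not depend on $R$. Summing over $j$ and using Lemma~\ref{lem:client}(a) at both ends gives
\[
\osc(G)\le32\Lambda^2\,\E[\Inf^*(W,z)\mid G]+2\Pr[\text{not good}\mid G]+C\Lambda(M+1)e^{-\Lambda}.
\]
Now average over $G$, $z$ and the data. By~\eqref{eq:params}, \eqref{eq:good} and~\eqref{eq:infstar}, we get $\E\Delta\lesssim\alpha$.

\emph{Accuracy.} For regular $W$, Lemma~\ref{lem:client}(a,c) gives, with the test example drawn from $P$,
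\[
\cor^*_P-\E[y\widetilde Y(W,x)\mid W]\lesssim\alpha+\|P_w-P\|_1 .
\]
Put $u_c=p_c-1$. For regular $W$ we have $\|P_w-P\|_1\le\frac2k\E_P|\sum_cW_cu_c|$. Since $\sum_cu_c=0$,
\[
\E_W\Big(\sum_cW_cu_c(z)\Big)^2\le\frac kn\sum_cu_c(z)^2=\frac kn\sum_cu_c(z)p_c(z)\le k\|\psi(z)\| .
\]
Hence $\E[\|P_w-P\|_1\one[W\text{ regular}]]\le2\sqrt{\zeta/k}\lesssim\alpha$. Together with~\eqref{eq:good}, this gives $\cor^*_P-\E[yV_0]\lesssim\alpha$. By~\eqref{eq:gap}, $\Gap\lesssim\alpha$.

\subsection*{Step 4: Case 2}
Here $\eta>\Lambda^{-6}$, so $\zeta$ and $1/J$ are both at most $D_0\lesssim\alpha^2$. For the analysis, add a client $0$ with $P_0=P$ and $a_0=0$, and put $V_0=\bar Y(e_0,x)$. Lemma~\ref{lem:client}(c) gives $\cor_P^*-\E[yV_0]\lesssim\alpha$.

Fix $c\in[n]$ and consider the path $W=e_0+e^ue_c$ for $-\Lambda\le u\le\Lambda$. By~\eqref{eq:het}, $P(p_c<1/2)\le4\zeta^2$. If $p_c(z)\ge1/2$, then $p_w(z)\ge1/2$ along the whole path. Thus $\rho_w\le3\zeta$, and Lemma~\ref{lem:client}(d) gives $\E[\Inf(w,x)\one[p_c(z)\ge1/2]]\lesssim\alpha$ for $z\sim P$. Integrate along the path and use Lemma~\ref{lem:client}(a,b) at its ends. This gives $\E|\widetilde Y(e_c,x)-V_0|\lesssim\alpha$.

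After any attack, at least $n/2-m\ge n/100$ unchanged scores are no smaller than the median $V'$, and at least as many are no larger. Therefore
\[
|V'-V_0|\le\Delta:=\frac{100}n\sum_{c=1}^n|\widetilde Y(e_c,x)-V_0| .
\]
Since $\E\Delta\lesssim\alpha$, \eqref{eq:gap} gives $\Gap\lesssim\alpha$.

\subsection*{Step 5: The case $D_0\ge d$ or $s<4\Lambda$}
It suffices to prove $\Gap\lesssim\varepsilon$ for $\varepsilon=\sqrt{\eta d}$, and we may assume $\varepsilon\le1/2$. We repeat the argument of~\cite{df,ckmw} to show that it covers non-IID clients.

Each client uploads $s$ examples. Let $\widehat\cor$ be the empirical correlation on the pooled data. Sample $b=\lceil d/\varepsilon\rceil\le2/\eta$ positions uniformly with replacement. Keep one hypothesis for each labeling of the sampled inputs, which gives at most $(b+1)^d$ hypotheses. Draw $h$ among them with probability proportional to $\exp(d\,\widehat\cor(h)/\varepsilon)$, and let $V(x)=\E h(x)$.

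An attack touches the sampled positions with probability at most $b\eta\le2\varepsilon$. Otherwise it changes each $\widehat\cor(h)$ by at most $2\eta$, and each probability by a factor of at most $e^{4\varepsilon}$. So~\eqref{eq:gap} applies with $V_0=V$ and $\Delta=C\varepsilon$.

By the VC bound for consistent hypotheses, the representative of an empirical optimum differs from it on an expected fraction $O(d\ln(b+1)/b)$ of the pooled data. Exponential weighting loses at most $\varepsilon\ln(b+1)$ in empirical correlation. By (F1), $\E\sup_h|\widehat\cor(h)-\cor_P(h)|\le C\sqrt{d/(ns)}\le C\varepsilon$. Hence $\cor_P^*-\E[yV]\lesssim\varepsilon$. \qed

\section*{Proof of Theorem~\ref{thm:lower}}

When attacks only replace data, a defense is a function of the $n$ datasets, the test input and the seed. Consider a test input with $\E[y\mid x]=\theta$. Let $U$ be the probability that it is \emph{uncertified}, meaning that attacks can produce both labels. Let $Q$ be the probability that it is certified with the less likely label. Its certified accuracy falls short of the Bayes accuracy by
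\begin{equation}\label{eq:local}
\Gamma=\frac{1+|\theta|}2\,U+|\theta|\,Q\ \ge\ \max\{U/2,\ |\theta|(U+Q)\}.
\end{equation}
Our distributions are supported on shattered points $x_1,\dots,x_d$. So $\cH$ contains a Bayes classifier, and $\Gap$ is the average of $\Gamma$ over the test input. Put $D_1=\max\{d/s,\sqrt{d/s}\}$ and $D_2=\min\{\zeta,d\}$. Since $D\le2D_1+D_2$, it suffices to prove the bound for each of $D_1$ and $D_2$.

\subsection*{Step 1: IID clients}
Let $\varepsilon=\frac12\min\{1,\sqrt{\eta D_1}\}$. Let $\Pi_\varepsilon$ put mass $1/4$ on each of $\pm\varepsilon$ and spread mass $1/2$ uniformly over $[-\varepsilon,\varepsilon]$. The inputs are uniform on $x_1,\dots,x_d$, and the label biases at these points are drawn independently from $\Pi_\varepsilon$.

Fix the test input $x_j$, and call its bias $\theta$. Condition on the seed, the other biases, all training inputs, and all labels at other points. These are independent of $\theta$. Let $n'$ clients hold copies of $x_j$, with $T$ copies in total. By Markov's inequality, with probability at least $1/2$ we have $n'\le4n\min\{1,s/d\}$ and $T\le4ns/d$. Assume this, so that $\sqrt{n'T}\le4n/D_1$.

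What remains random is $Z=(Z_1,\dots,Z_{n'})$, the labels at $x_j$ grouped by client. Let $\mathcal A$ be the set of values of $Z$ on which the defense predicts $+1$. Define
\[
F(Z)=\max\{0,\ 1-\operatorname{dist}(Z,\mathcal A)/m\},\qquad\gamma(\theta)=\E_\theta F(Z),
\]
where the distance counts changed clients, and is infinite if $\mathcal A$ is empty.

Changing one client changes $F$ by at most $1/m$. If it changes $F$ at all, then both datasets are within distance $m$ of $\mathcal A$ and within distance $1$ of its complement, so both are uncertified. Let $\E_c$ average over $Z_c$ only. We obtain
\[
|F-\E_cF|\le\tfrac1m\one[\text{uncertified}].
\]
Let $\ell_c=\partial_\theta\ln\Pr_\theta(Z_c)$. These scores are independent and centered, and $\sum_c\E\ell_c^2=T/(1-\theta^2)\le2T$. Thus $\sum_c|\ell_c|$ has mean at most $\sqrt{2n'T}$ and variance at most $2T$. It follows that
\[
|\gamma'|=\Big|\sum_c\E[(F-\E_cF)\ell_c]\Big|\le\frac1m\big(U\sqrt{2n'T}+\sqrt{2UT}\big).
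\]
The Efron--Stein inequality gives $\Var F\le n'U$. Also, $0<F<1$ only at uncertified datasets. Hence $\gamma(1-\gamma)=\Var F+\E[F(1-F)]\le2n'U$. Combining these bounds with $\gamma(1-\gamma)\le1/4$ gives
\begin{equation}\label{eq:ode}
\sqrt{\gamma(1-\gamma)}\,|\gamma'|\le\frac{3\sqrt{n'T}}m\,U\le\frac{12\,U}{\eta D_1}.
\end{equation}

If $\Gamma>\varepsilon/8$ at $\theta=\varepsilon$ or at $\theta=-\varepsilon$, the $\Pi_\varepsilon$-average of $\Gamma$ is at least $\varepsilon/32$. Otherwise~\eqref{eq:local} gives $\gamma(-\varepsilon)\le1/8$ and $\gamma(\varepsilon)\ge7/8$. The left side of~\eqref{eq:ode} then integrates to at least $1/5$, so $\int_{-\varepsilon}^{\varepsilon}U\,d\theta\ge\eta D_1/60$. The average of $\Gamma$ is then at least $\eta D_1/(480\varepsilon)\ge\varepsilon/120$. Averaging over the conditioning and over $j$ shows that some choice of biases has $\Gap\ge\varepsilon/240$.

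\subsection*{Step 2: Non-IID clients}
Assume $\zeta>0$, and put
\[
K=\max\Big\{1,\Big\lfloor\min\Big\{\frac\zeta4,\,d,\,\frac1{2\eta}\Big\}\Big\rfloor\Big\},\qquad
\beta=\frac{\min\{1,\zeta\}}{32},\qquad\delta=\beta\eta K,\qquad T=\lfloor\delta^{-1/2}\rfloor .
\]
Then $c_0\min\{1,\eta D_2\}\le\delta\le1/64$. Split the clients as evenly as possible into $K$ teams. Their sizes satisfy $m\le n/(2K)\le n_j\le2n/K$. Team $j$ holds only examples with input $x_j$.

Each team has states $t=-T,\dots,T$. In state $0$ all its clients have label bias $0$. To pass from state $t$ to state $t+1$, raise by $\beta$ the biases of the next $m$ clients in a fixed cyclic order. The biases within a team always differ by at most $\beta$. Their mean is $\theta_t=\beta tm/n_j$, so $|\theta_t|\le2\sqrt\delta\le1/4$ and $\theta_T\ge\sqrt\delta/4$.

All these federations satisfy~\eqref{eq:het}. If $K=1$, a client with bias $\theta$ has $p_c(z)=1+(\theta-\theta_t)y/(1+y\theta_t)$, so the heterogeneity is at most $2\beta\le\zeta$. If $K\ge2$, take $a_c=P_c\in\mathbb R^{2K}$ and $\psi(z)=e_z/P(z)-(1,\dots,1)$. Since $P(z)\ge1/(8K)$, we get $\E_P\|\psi\|^2\le\sum_z1/P(z)\le16K^2\le\zeta^2$.

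Draw the states of the teams independently. Each is $T$ or $-T$ with probability $1/4$ each, and is otherwise uniform. Fix the test input $x_j$ and the other teams' states. Let $\gamma_t$ be the probability of predicting $+1$ without attack in state $t$. The datasets in consecutive states can be coupled so that they differ in at most $m$ clients. Hence $|\gamma_{t+1}-\gamma_t|\le U_t$. By~\eqref{eq:local},
\[
1\le\gamma_{-T}+(1-\gamma_T)+\sum_tU_t\le\frac{\Gamma_{-T}+\Gamma_T}{\theta_T}+2\sum_t\Gamma_t\le\Big(\frac4{\theta_T}+4(2T+1)\Big)\bar\Gamma ,
\]
where $\bar\Gamma$ is the average of $\Gamma_t$ over the random state. Thus $\bar\Gamma\ge\sqrt\delta/28$ for every $j$, and some choice of states has $\Gap\ge\sqrt\delta/28$. \qed

\section*{Proof of Theorem~\ref{thm:vote}}

We use a class on which small groups learn almost nothing, so that only a few votes can respond to the data. Put $K=\lfloor d/(b+1)\rfloor$ and $\mathcal X=[K]\times\mathbb F_2^b$. Let $\cH$ consist of the functions
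\[
h(j,u)=\kappa_j(-1)^{\langle r_j,u\rangle},\qquad\kappa_j\in\{\pm1\},\quad r_j\in\mathbb F_2^b .
\]
It has at most $2^d$ members, so its VC dimension is at most $d$. Let the input be uniform, with $\E[y\mid j,u]=\theta_j(-1)^{\langle r_j,u\rangle}$. Then $\cH$ contains a Bayes classifier. Put $\varepsilon=\frac12\min\{1,(\eta K/s)^{1/3}\}$. Draw all parameters independently, with $r_j$ uniform and $\theta_j\sim\Pi_\varepsilon$.

Fix the seed, the test input $(j,u)$, and the parameters with index other than $j$. Write $r=r_j$ and $\theta=\theta_j$. Inequality~\eqref{eq:local} holds for the margin certificate, with $U=\Pr[|\Sigma|<2m]$. Given $(r,\theta)$, the votes are independent. Let $\mu_g$ be the mean vote of group $g$, and let primes denote derivatives in $\theta$.

Let $\gamma(\theta)$ be the expectation of $\Sigma/m$ clipped to $[-1,1]$. Flipping one vote changes the clipped value by at most $2/m$. It changes it only if $|\Sigma|\le m+1<2m$. Therefore
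\begin{equation}\label{eq:speed}
|\gamma'|\le\frac Um\sum_g|\mu_g'| .
\end{equation}
For a group with $t$ examples, put $\nu=t/K$. Call the group \emph{large} if $\nu>\varepsilon^{-2}$, and \emph{small} otherwise.

\emph{Large groups.} The Fisher information of a group about $\theta$ is $\nu/(1-\theta^2)\le2\nu$. Hence $|\mu_g'|\le\sqrt{2\nu}\le2\varepsilon\nu$. Summed over the large groups, this is at most $2\varepsilon ns/K$.

\emph{Small groups.} Let $L_{r,\theta}$ be the likelihood ratio of the group's data with respect to its law at $\theta=0$. That law does not depend on $r$. Orthogonality of characters gives
\[
\E_0[L_{r,\theta}L_{\tilde r,\tilde\theta}]=\big(1+\theta\tilde\theta\,\one[r=\tilde r]/K\big)^t .
\]
Differentiate in $\theta$ and $\tilde\theta$. We find that the $2^b$ functions $\partial_\theta L_{r,\theta}$ are orthogonal, with squared norm at most $(\nu+\nu^2\theta^2)e^{\nu\theta^2}\le9/\varepsilon^2$. The number $\mu_g'$ is the inner product of the vote with $\partial_\theta L_{r,\theta}$. Bessel's inequality gives
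\[
\E_r|\mu_g'|\le3\cdot2^{-b/2}/\varepsilon\le0.03\,\eta/\varepsilon .
\]
At most $n$ groups are nonempty, and empty groups have $\mu_g'=0$. So the small groups contribute at most $0.06$, on average over $r$, to the integral of the right side of~\eqref{eq:speed} over $[-\varepsilon,\varepsilon]$. For at least half of the values of $r$, they contribute at most $1/2$.

Fix such an $r$. If $\Gamma>\varepsilon/8$ at one of $\theta=\pm\varepsilon$, the $\Pi_\varepsilon$-average of $\Gamma$ is at least $\varepsilon/32$. Otherwise, at both endpoints the more likely label is certified with probability at least $7/8$, so $|\gamma(\varepsilon)-\gamma(-\varepsilon)|\ge3/2$. Then~\eqref{eq:speed} gives
\[
1\le\frac{2\varepsilon s}{\eta K}\int_{-\varepsilon}^{\varepsilon}U\,d\theta ,
\]
and the average of $\Gamma$ is at least $\eta K/(16s\varepsilon^2)\ge\varepsilon/2$. Averaging over everything that was fixed, some distribution has gap at least $\varepsilon/64$. Since $K\ge d/(4b)$, the theorem follows. \qed

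\end{document}
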